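# COMMUTING RESOLVENTS OF CONVEX FUNCTIONS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some proximal methods apply two resolvents of one operator at each step. We determine when the order of the resolvents is irrelevant, for the subdifferential of an arbitrary proper lower semicontinuous convex function on $\mathbb R^n$. All its resolvents commute if and only if, on the orbit of each point, they coincide with those of an elastic net. By this we mean a sum of terms $\frac12\lambda_it_i^2+\mu_i|t_i|$ and a linear term, in orthonormal coordinates and with weights that depend on the point. No smoothness, homogeneity or existence of minimizers is assumed. Consequences for proximal iterations and several examples are given.

## 1. Introduction

Consider a maximal monotone operator $A$ in a real Hilbert space $H$, with resolvents $J_r=(I+rA)^{-1}$, $r>0$, and zero set $\Gamma$. The proximal point method [11] looks for a point of $\Gamma$ by forming the products $J_{r_k}\cdots J_{r_1}x$. Xu [13] studied the anchored variant
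$$x^{k+1}=J_{r_k}\big(t_ku+(1-t_k)x^k\big).\tag{1.1}$$
To allow summable parameters, Buong et al. [4] replaced $J_{r_k}$ by the product $J_{r_1}\cdots J_{r_k}$, taken in the reverse order. Thuy, Hoai and Hoa [12] then showed that two factors are enough. If $\Gamma\ne\emptyset$, $c>0$, $t_k\in(0,1)$, $t_k\to0$ and $\sum t_k=\infty$, the method
$$x^{k+1}=J_{r_k}J_c\big(t_ku+(1-t_k)x^k\big)\tag{1.2}$$
converges strongly for every positive sequence $\{r_k\}$.

Each of these methods prescribes an order for the resolvents, and for nonlinear $A$ the order usually matters. For the nonsmooth test function of [12] it does not (see Example 4.1). This suggests the following question.

*Which convex functions $f$ have a subdifferential $A=\partial f$ satisfying the condition below?*

(C) $J_rJ_c=J_cJ_r$ for all $r,c>0$.

Two sources of examples are known. Convex quadratic functions satisfy (C), and the spectral theorem splits their orbits into orthogonal scalar motions. Condition (C) also holds when $J_t$ is the gradient flow of $f$ at time $t$, since then $J_rJ_c=J_{r+c}$. Following Gilboa [7], Burger et al. [5] found polyhedral seminorms with this property. Bungert et al. [3] proved it for absolutely one-homogeneous functions on a Hilbert space whose flow generates nonlinear eigenvectors, and showed that the flow velocity then has orthogonal increments.

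Related work includes the spectral integrals of Zarantonello [15], built from projections onto cones, and the conditions of Friedman et al. [6] and Yu [14] under which the proximal mapping of a sum is a composition. All these results start from a special structure of the function or operator. We know of no earlier description of the functions satisfying (C).

The two sources can be mixed. The scalar elastic net $\frac12\lambda t^2+\mu|t|$ of Zou and Hastie [16] satisfies (C), although for $\lambda,\mu>0$ its resolvents are not affine and do not form a semigroup. We prove that in finite dimensions this is, orbit by orbit, the only building block. A proper lower semicontinuous convex function on $\mathbb R^n$ satisfies (C) if and only if, for each $x$, all products $J_{r_1}\cdots J_{r_k}x$ agree with the corresponding products for one function
$$f_x(y)=\langle d,y\rangle+\sum_{i=1}^m\Big(\frac{\lambda_i}2\langle y-p,e_i\rangle^2+\mu_i|\langle y-p,e_i\rangle|\Big).\tag{1.3}$$
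Here the $e_i$ are orthonormal and orthogonal to $d$, and $\mu_i=\infty$ stands for the constraint $\langle y-p,e_i\rangle=0$. Thus commutation alone forces an orthogonal decomposition, which contains both the quadratic case and the finite-dimensional decompositions of [3, 5].

The difficulty comes from the points where $A$ is set-valued. The two orders in (C) produce two subgradients at the same point, and they need not coincide. We first show that the least-norm subgradient is nevertheless affine along its own ray. This lets us describe each orbit by finitely many time variables, which we then separate.

Sec. 2 collects the standard facts that we need. The characterization and its consequences are proved in Sec. 3, and Sec. 4 contains examples.

## 2. Preliminaries

From now on, $H=\mathbb R^n$, $f:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and $A=\partial f$. We write $A_r=(I-J_r)/r$, and $A^0w$ is the element of least norm in $Aw$. The metric projection onto a closed convex set $C$ is $P_C$. For $w\in\mathcal D(A)$, put
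$$Q(w)=Aw-A^0w,\qquad V(w)=\operatorname{span}Q(w),\qquad h_w(\nu)=\sup_{\beta\in Q(w)}\langle\beta,\nu\rangle .$$
The set $Q(w)$ is convex and contains $0$. For a finite list $q=(r_1,\dots,r_k)$ of positive numbers, put $J_q=J_{r_1}\cdots J_{r_k}$ and
$$\omega_0(q)=\sum_jr_j,\qquad \omega_\lambda(q)=\frac1\lambda\Big(1-\prod_j\frac1{1+r_j\lambda}\Big)\quad(\lambda>0).$$

**Lemma 2.1.** ([2]) *The following statements hold.*

(i) *$J_r$ is nonexpansive, and $J_r(w+ra)=w$ if and only if $a\in Aw$.*

(ii) *$J_rx\to P_Dx$ as $r\to0$, where $D=\overline{\mathcal D(A)}$. If $\Gamma\neq\emptyset$, then $J_rx\to P_\Gamma x$ as $r\to\infty$.*

(iii) *For $w\in\mathcal D(A)$, the curve $r\mapsto J_rw$ is Lipschitz, and $A_rw\to A^0w$ as $r\to0$.*

If $f$ is finite, then it is locally Lipschitz, $A$ is locally bounded with closed graph, and $f'(w;\nu)=\max_{a\in Aw}\langle a,\nu\rangle$ (see [10]).

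**Lemma 2.2.** *Let $f$ be finite and let $X$ be a locally Lipschitz map from an open subset of $\mathbb R^k$ to $H$. Call $t$ regular if $X$ and $f\circ X$ are differentiable at $t$. Almost every $t$ is regular, and at such a point*
$$\partial_i(f\circ X)(t)=\langle a,\partial_iX(t)\rangle\quad\text{for all }a\in AX(t).$$
*In particular, the range of $DX(t)$ is orthogonal to $V(X(t))$.*

*Proof.* Use Rademacher's theorem and the fact that $f\circ X-\langle a,X\rangle$ is minimal at $t$. $\square$

We also use two classical facts. A nonexpansive gradient of a convex function is the proximal mapping of a proper lower semicontinuous convex function [9]. If $M,N$ are symmetric positive semidefinite matrices with $M^2\le N^2$, then $M\le N$ [8].

## 3. Main results

**Theorem 3.1.** *Let $f$ be a proper lower semicontinuous convex function on $\mathbb R^n$. Condition* (C) *holds if and only if every $x\in\mathbb R^n$ has the following property. There are vectors $p,d$, orthonormal vectors $e_1,\dots,e_m$ orthogonal to $d$, with $0\le m\le n$, and numbers*
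$$\xi_i>0,\qquad \lambda_i\in[0,\infty),\qquad\mu_i\in[0,\infty],\qquad\lambda_i+\mu_i>0,$$
*such that $x=p+\sum_i\xi_ie_i$ and, for every nonempty list $q$,*
$$J_qx=p-\omega_0(q)d+\sum_{i=1}^m\big[\xi_i-(\lambda_i\xi_i+\mu_i)\,\omega_{\lambda_i}(q)\big]_+e_i .\tag{3.1}$$
*If, moreover, $\Gamma\ne\emptyset$, then $d=0$ and $p=P_\Gamma x$.*

The right side of (3.1) is the product of resolvents for the function (1.3). Indeed, one resolvent of (1.3) sends a coordinate $\xi\ge0$ to $[\xi-r\mu]_+/(1+r\lambda)$. It divides $\lambda\xi+\mu$ by $1+r\lambda$ until the coordinate reaches $0$, where it stays.

The proof rests on five lemmas. **In Lemmas 3.2–3.6, $f$ is finite and satisfies (C).**

Call $(c,a,b)$ a *triple over $w$* if $c>0$, $a\in Aw$ and $b\in A(w+ca)$. Given $r>0$, put
$$a'=\frac{J_c(w+ca+rb)-w}{r},\qquad b'=a+\frac rc(b-a').\tag{3.2}$$
The point $y=w+ca+rb$ satisfies $J_rJ_cy=J_cJ_ry=w$. Hence $a'\in Aw$ and $b'=A_cy\in A(w+ra')$. So $(r,a',b')$ is again a triple over $w$. We call it the *$r$-exchange* of $(c,a,b)$.

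**Lemma 3.2.** *Let $w\in H$ and $g=A^0w$.*

(i) *$g\perp V(w)$.*

(ii) *$f'(w+tg;\beta)=h_w(\beta)$ for all $t>0$ and $\beta\in Q(w)$.*

(iii) *In every exchange over $w$, the vectors $\beta=a-g$ and $\beta'=a'-g$ satisfy*
$$h_w(\beta')-\langle\beta,\beta'\rangle\le\frac rc\langle b-\beta',\beta'\rangle .$$

(iv) *There is $\delta(w)>0$ such that, for each triple over $w$ with $\|a-g\|<\delta(w)$, we have $a'=g$ for all sufficiently small $r$.*

*Proof.* Write $Q,V,h$ for $Q(w),V(w),h_w$. Let $a\in Aw$, $c>0$, $u=w+ca$ and $w_s=J_sw$. Since $J_cJ_su=w_s$, we have $a_s:=(J_su-w_s)/c\in Aw_s$. By Lemma 2.1,
$$w_s=w-sg+o(s),\qquad a_s=a-sz+o(s),\qquad\text{where } z=(A^0u-g)/c .$$
Monotonicity gives $\langle a_s-g,w_s-w\rangle\ge0$, and so $\langle a-g,g\rangle\le0$. The opposite inequality holds because $g$ has least norm in $Aw$. This proves (i).

Integration by parts gives $\int_0^rs\dot w_s\,ds=-\frac12r^2g+o(r^2)$. Hence, by Lemma 2.2,
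$$f(w_r)-f(w)-\langle a,w_r-w\rangle=\int_0^r\langle a_s-a,\dot w_s\rangle ds=\frac{r^2}2\langle z,g\rangle+o(r^2).$$
The left side is independent of $c$ and affine in $a$. Therefore there are a number $\kappa$ and a linear functional $\ell$ on $V$ such that
$$\langle A^0(w+cg+c\beta)-g,\,g\rangle=c\big(\kappa+\ell(\beta)\big)\qquad(c>0,\ \beta\in Q).\tag{3.3}$$
Let $K=\bigcup_{t>0}tQ$. Integrating (3.3) along lines parallel to $g$, we obtain a function $\psi$ on $K$ with $\psi(0)=0$ and
$$f(w+tg+\nu)=f(w)+t\|g\|^2+\frac\kappa2t^2+t\ell(\nu)+\psi(\nu)\qquad(t>0,\ \nu\in tQ).\tag{3.4}$$
This formula shows that $\psi$ is convex. It also shows that, for $\beta\in Q$,
$$\lim_{t\downarrow0}\psi(t\beta)/t=f'(w;g+\beta)-\|g\|^2=h(\beta).\tag{3.5}$$
In particular, $\psi\ge h$ on $K$.

Now take an exchange and a number $\theta>0$. Since $b'\in A(w+rg+r\beta')$,
$$f(w+\theta rg)\ge f(w+rg+r\beta')+r\langle b',(\theta-1)g-\beta'\rangle .$$
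We insert (3.2) and (3.4), use (i) and $\psi\ge h$, and divide by $r^2$. The result is
$$\frac\kappa2(\theta^2-1)-\frac{\theta-1}c\langle b-g,g\rangle\ \ge\ \frac{h(\beta')-\langle\beta,\beta'\rangle}r+\ell(\beta')-\frac1c\langle b-\beta',\beta'\rangle .\tag{3.6}$$

If $\nu\in\overline K$ and $h(\nu)\le0$, then $\langle\nu,\cdot\rangle\le0$ on $\overline K$, so $\nu=0$. By compactness, there is $\delta>0$ with $h\ge\delta\|\cdot\|$ on $K$. Let $\|\beta\|<\delta$. Taking $\theta=1$ in (3.6), we get
$$(\delta-\|\beta\|)\|\beta'\|\le r\big(\|\ell\|+\|b\|/c\big)\|\beta'\| .$$
Thus $\beta'=0$ for small $r$, which proves (iv).

For such $r$ the right side of (3.6) vanishes. The left side is then minimal at $\theta=1$, so $\langle b-g,g\rangle=c\kappa$. Choosing $b=A^0(w+ca)$ and using (3.3), we find that $\ell(\beta)=0$. The vectors $\beta\in Q$ with $\|\beta\|<\delta$ span $V$, so $\ell=0$. Now (ii) follows from (3.4) and (3.5), and (iii) is (3.6) with $\theta=1$. $\square$

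Property (i) is the condition called (MINSUB) in [3, 5], where it is a hypothesis.

Let $\Pi$ be the orthogonal projection onto $V(w)^\perp$. We call $(\Pi b-g)/c$ the *slope* of a triple $(c,a,b)$ over $w$. Since $\Pi a=\Pi a'=g$, formula (3.2) shows that *exchanges preserve the slope*.

**Lemma 3.3.** *Let $w\in H$ and $g=A^0w$. There is a vector $\zeta$ such that*
$$A^0(w+tg)=g+t\zeta\quad\text{for all }t\ge0.\tag{3.7}$$
*Every triple over $w$ with $\|a-g\|<\delta(w)$ has slope $\zeta$.*

*Proof.* Put $u_t=w+tg$, $Q_t=Q(u_t)$, $V_t=V(u_t)$ and $V=V(w)$. Consider the $r$-exchange of a triple $(c,g,b)$. By Lemma 3.2(ii), $\langle b,\beta'\rangle\le h_w(\beta')$. Since $h_w\ge0$, Lemma 3.2(iii) forces $\beta'=0$ if $r\le c$, and also if $b\perp V$. Hence
$$b\in Au_c\ \Longrightarrow\ g+\frac rc(b-g)\in Au_r,\qquad\text{provided that } r\le c\text{ or }b\perp V.\tag{3.8}$$
In particular, $V_c\subset V_r$ for $0<r\le c$. As the dimension is finite, $V_r$ equals a fixed space $V_*$ for all small $r>0$, and $V_t\subset V_*$ for all $t>0$.

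Let $\beta\in Q(w)$ with $\|\beta\|<\delta(w)$. By Lemma 3.2(iv) and (3.2), the set $Au_r$ contains a vector $g+\beta+O(r)$ as $r\to0$. This applies to $\beta=0$ as well. Subtracting the two vectors and letting $r\to0$, we get $\beta\in V_*$. Thus $V\subset V_*$.

We also have $\|A^0u_r\|\le\|g\|+O(r)$, so $A^0u_r\to g$ because the graph of $A$ is closed. By Lemma 3.2(i), $A^0u_r\perp V_*$ for small $r$, and hence $g\perp V_*$. Fix a small $c$ and put $\zeta=(A^0u_c-g)/c$. Then $\zeta\perp V_*$, and (3.8) gives $g+t\zeta\in Au_t$ for all $t>0$. This vector is orthogonal to $V_t$, so it has least norm in $Au_t$. This proves (3.7). Now (3.8) also gives
$$\frac rc\,Q_c\subset Q_r\qquad(0<r\le c).\tag{3.9}$$

We claim that the sets $Q_R$, $R\ge1$, are uniformly bounded. By (3.7),
$$y:=u_R+A^0u_R=u_1+RA^0u_1 .$$
Let $\beta\in Q_R$, so that $\beta/R\in Q_1$. Lemma 3.2(ii), applied at $u_R$ and at $u_1$, yields
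$$\|\beta\|^2\le h_{u_R}(\beta)=f'(y;\beta)=h_{u_1}(\beta).$$
The claim follows because $Q_1$ is bounded.

Finally, let $c>0$, $\gamma\in Q_c$ and $R\ge1$. For $r\le c$, put $b_r=g+r\zeta+(r/c)\gamma$. By (3.9), $(r,g,b_r)$ is a triple over $w$, and its slope is $\zeta+\Pi\gamma/c$. Let $(R,a_r',b_r')$ be its $R$-exchange. Then
$$w+Ra'_r=J_r(w+rg+Rb_r)\to u_R\quad\text{as }r\to0 .$$
So the vectors $b_r'$ have a cluster point $b\in Au_R$. Preservation of the slope gives $\Pi b=g+R\zeta+(R/c)\Pi\gamma$, and therefore $(R/c)\Pi\gamma\in\Pi Q_R$. Letting $R\to\infty$, we obtain $\Pi\gamma=0$.

Thus all triples with $a=g$ have slope $\zeta$. By Lemma 3.2(iv), so do all triples with $\|a-g\|<\delta(w)$. $\square$

**Lemma 3.4.** *Let $w=J_cu$, and suppose that $J_c(u+rA^0u)=w+rA^0w+o(r)$ as $r\downarrow0$. Then $V(u)\subset V(w)$.*

*Proof.* Let $b\in Au$ with $\|b-A^0u\|<\delta(w)$. In the $r$-exchange of the triple $(c,A_cu,b)$ over $w$, nonexpansiveness gives $\|a'-A^0w\|\le\|b-A^0u\|+o(1)$. By Lemma 3.3, the slope of this triple is $\zeta$. So $\Pi b$ is the same for all such $b$. Since $Au$ is convex, $\Pi Q(u)=\{0\}$. $\square$

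We now fix $x$ with $A^0x\neq0$ and construct the time variables for its orbit. Put $B_r=I+rA^0$ for $r\ge0$, and $B_q=B_{r_1}\cdots B_{r_k}$.

**Lemma 3.5.** *There are a finite set $\Lambda\subset[0,\infty)$ and mutually orthogonal nonzero vectors $v_\lambda$, $\lambda\in\Lambda$, such that for every list $q$, possibly empty,*
$$A^0B_qx=\sum_{\lambda\in\Lambda}\prod_j(1+r_j\lambda)\,v_\lambda .$$

*Proof.* By (3.7), $B_rB_cw=w+(r+c)g+rc\zeta$, so the maps $B_r$ commute. Hence $B_qx$ is symmetric in $r_1,\dots,r_k$ and affine in each of them. Since $B_0=I$, there are vectors $z_j$, independent of $k$, such that
$$B_qx=x+\sum_{j=1}^kE_j(q)z_j,\qquad A^0B_qx=z_1+\sum_{j=1}^kE_j(q)z_{j+1}.$$
Here the $E_j$ are the elementary symmetric polynomials. The second formula follows from the first by adding one more variable.

The values of $(E_1,\dots,E_k)$ cover an open subset of $\mathbb R^k$. On this set, by Lemma 2.2, the convex function $y\mapsto f(x+\sum_j y_jz_j)$ has the constant Hessian $(\langle z_{j+1},z_i\rangle)_{i,j\le k}$. This matrix is therefore symmetric and positive semidefinite for every $k$.

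If $\sum y_jz_j=0$, symmetry shows that $\sum y_jz_{j+1}$ is orthogonal to every $z_i$, so it vanishes. Thus $Lz_j=z_{j+1}$ defines a symmetric positive semidefinite operator on the span of the $z_j$, and $A^0B_qx=\prod_j(I+r_jL)z_1$. It remains to decompose $z_1$ into eigenvectors of $L$. $\square$

Define $\tau(r)\in\mathbb R^\Lambda$ by $\tau_\lambda(r)=\lambda^{-1}\log(1+r\lambda)$, with $\tau_0(r)=r$. Put $\tau(q)=\sum_j\tau(r_j)$, and let $\Sigma$ be the additive semigroup of all $\tau(q)$, including $0$. Write $\mathbf 1=(1,\dots,1)$. Since $\tau(r)=r\mathbf 1+O(r^2)$, we have $s\mathbf 1\in\overline\Sigma$ for $s\ge0$.

The functions $\tau'_\lambda(r)=(1+r\lambda)^{-1}$ are linearly independent on every interval. By the inverse function theorem, $\Sigma$ has interior points arbitrarily near $0$. Consequently, $\operatorname{int}\Sigma$ is dense in $\Sigma$. Adding a ball in $\Sigma$ to itself repeatedly, we see that $\Sigma$ contains arbitrarily large balls. Hence
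$$\text{every bounded set in }\mathbb R^\Lambda\text{ lies in }\tau(q)-\Sigma\text{ for some }q.\tag{3.10}$$

For $t\in\mathbb R^\Lambda$, put
$$I_\lambda(s)=\int_0^s\mathrm e^{-\lambda s'}ds',\qquad Y(t)=x-\sum_\lambda I_\lambda(t_\lambda)v_\lambda,\qquad G(t)=\sum_\lambda \mathrm e^{-\lambda t_\lambda}v_\lambda .$$
Then $Y(t-\tau(r))=Y(t)+rG(t)$. By Lemma 3.5 and induction, $B_qx=Y(-\tau(q))$. Therefore $G(t)=A^0Y(t)$ and $J_qY(t-\tau(q))=Y(t)$ for $t\in-\Sigma$. For arbitrary $t$, define
$$X(t)=J_qY(t-\tau(q)),\quad\text{where $q$ is any list with }t-\tau(q)\in-\Sigma .$$
By (C), two admissible lists $q,q'$ give the same value, namely $J_qJ_{q'}Y(t-\tau(q)-\tau(q'))$. By (3.10), $X$ is defined and locally Lipschitz on $\mathbb R^\Lambda$. Moreover,
$$X=Y\ \text{ on }-\Sigma,\qquad X(0)=x,\qquad J_rX(t)=X(t+\tau(r)).\tag{3.11}$$
In particular,
$$a_r(t):=\frac{X(t-\tau(r))-X(t)}r\in AX(t).$$

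Let $M_t$ be the affine hull of $X(t+\Sigma)$, let $U_t=M_t-M_t$, and let $P_t$ be the orthogonal projection onto $U_t$. By continuity, $M_{t+\sigma}\subset M_t$ for all $\sigma\in\overline\Sigma$.

**Lemma 3.6.** *For all $t\in\mathbb R^\Lambda$ and $r>0$, we have $P_tX(t)=P_tY(t)$ and $P_ta_r(t)=P_tG(t)$.*

*Proof.* At a regular point $t$ of $X$, (3.11) and Lemma 2.1(iii) give $DX(t)\mathbf 1=-A^0X(t)$. Suppose that $t$ and $t+\tau(c)$ are regular, and put $u=X(t)$ and $w=J_cu$. Then
$$J_c(u+rA^0u)=X(t+\tau(c)-r\mathbf 1)+o(r)=w+rA^0w+o(r).$$
By Lemma 3.4, $V(u)\subset V(w)$. Iterating this and using Lemma 2.2, we see that for each fixed $q$,
$$V(X(t))\perp\operatorname{range}DX(t+\tau(q))\quad\text{for almost every }t .\tag{3.12}$$

Fix $q$ and $r,c>0$. The vector $N(t)=a_r(t)-a_c(t)$ lies in $V(X(t))$ and is continuous in $t$. Apply (3.12) to the lists $\theta q$, $0<\theta<1$, and use Fubini's theorem. For almost every $t$, the Lipschitz function $\theta\mapsto\langle N(t),X(t+\tau(\theta q))\rangle$ has derivative zero almost everywhere. Hence $N(t)\perp X(t+\tau(q))-X(t)$ for almost every $t$, and by continuity for every $t$. Thus $P_ta_r(t)$ does not depend on $r$.

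Now fix $t$. For $t'\in t-\Sigma$ we have $U_t\subset U_{t'}$, so $P_ta_r(t')$ does not depend on $r$ either. It follows that
$$Z(r_1,\dots,r_k)=P_t\big[X(t-\tau(q))-Y(t-\tau(q))\big]$$
is affine in each variable, and so is a polynomial on $[0,\infty)^k$. By (3.10) and (3.11), for a suitable $k\ge1$ it vanishes on a nonempty open set. Hence it vanishes identically. The equalities $Z(0,\dots,0)=Z(r,0,\dots,0)=0$ prove the lemma. $\square$

*Proof of Theorem 3.1.* The right side of (3.1) is symmetric in $r_1,\dots,r_k$, so (3.1) implies (C). If $\Gamma\ne\emptyset$, letting $r\to\infty$ in the formula for $J_rx$ and using Lemma 2.1(ii), we get $d=0$ and $p=P_\Gamma x$. It remains to derive (3.1) from (C).

*Case 1. The function $f$ is finite.* If $A^0x=0$, take $p=x$, $d=0$ and $m=0$. Otherwise we use the map $X$ constructed above.

Since $\operatorname{int}\Sigma$ is dense in $\Sigma$, the space $M_t$ is the affine hull of finitely many points $X(t+\sigma_j)$ with $\sigma_j\in\operatorname{int}\Sigma$. For $t'$ near $t$ we have $t+\sigma_j\in t'+\Sigma$. Therefore
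$$M_t\subset M_{t'}\ \text{ for all }t'\text{ near }t,\qquad M_{t+\sigma}=M_t\ \text{ for all small }\sigma\in\Sigma.\tag{3.13}$$

Call $t$ *stable* if $M_{t'}=M_t$ for all $t'$ near $t$. We show that almost every $t$ is stable. Take $\sigma_k\in\operatorname{int}\Sigma$ with $\sigma_k\to0$. The function $t\mapsto\dim M_t$ is bounded, integer-valued and lower semicontinuous. Translations are continuous in $L^1_{\rm loc}$, so for almost every $t$ there is $k$ with $\dim M_{t-\sigma_k}=\dim M_t$. Such a point is stable, because $M_t\subset M_{t'}\subset M_{t-\sigma_k}$ for $t'$ near $t$.

Near a stable point, Lemma 3.6 shows that $X$ is the projection of $Y$ onto a fixed affine subspace. Together with Lemma 2.2, it gives
$$\partial_\lambda X=-\mathrm e^{-\lambda t_\lambda}P_tv_\lambda,\qquad\partial_\lambda(f\circ X)=-\mathrm e^{-\lambda t_\lambda}\langle G(t),P_tv_\lambda\rangle .\tag{3.14}$$
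Thus $f\circ X$ is smooth there. Equality of its mixed derivatives gives $(\lambda-\lambda')\langle P_tv_\lambda,v_{\lambda'}\rangle=0$. By (3.13), every $P_t$ also occurs at a stable point. Hence
$$\langle P_tv_\lambda,v_{\lambda'}\rangle=0\qquad\text{for all }t\text{ and all }\lambda\ne\lambda'.\tag{3.15}$$

By (3.14) and (3.15), the locally Lipschitz function $\langle X(t),v_\lambda\rangle$ depends only on $t_\lambda$. Differentiating it, we see that $\|P_tv_\lambda\|$ depends only on $t_\lambda$ as long as $t$ is stable.

Let $t,t'$ be arbitrary points with $t_\lambda=t'_\lambda$. Choose a small $\sigma\in\operatorname{int}\Sigma$ for which $t+\sigma$ and $t'+\sigma$ are stable. Then (3.13) gives $\|P_tv_\lambda\|=\|P_{t'}v_\lambda\|$. If $t'$ is also near $t$, then $U_t\subset U_{t'}$, and so $P_tv_\lambda=P_{t'}v_\lambda$. Hyperplanes are connected, so $P_tv_\lambda$ depends only on $t_\lambda$. Writing $P(s)=P_{s\mathbf 1}$ and integrating (3.14), we obtain
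$$X(t)=x-\sum_{\lambda\in\Lambda}\int_0^{t_\lambda}\mathrm e^{-\lambda s}P(s)v_\lambda\,ds .\tag{3.16}$$

The projections $P(s)$ decrease with $s$. So there are finitely many distinct $s_j\in(0,\infty]$ and mutually orthogonal projections $F_j$ such that $P(s)=\sum_{s_j>s}F_j$ for almost every $s>0$. By (3.15), the vectors $d_{\lambda j}=F_jv_\lambda\in U_0$ are mutually orthogonal. Since $I_\lambda(\tau_\lambda(q))=\omega_\lambda(q)$, formulas (3.11) and (3.16) give
$$J_qx=x-\sum_{\lambda,j}\min\{\omega_\lambda(q),I_\lambda(s_j)\}\,d_{\lambda j}.$$
Let $d$ be the vector $d_{\lambda j}$ with $(\lambda,s_j)=(0,\infty)$, or $d=0$ if there is none. Number the other nonzero vectors $d_{\lambda j}$ by $i$, and put
$$e_i=\frac{d_{\lambda j}}{\|d_{\lambda j}\|},\qquad\lambda_i=\lambda,\qquad\xi_i=\|d_{\lambda j}\|I_\lambda(s_j),\qquad\mu_i=\|d_{\lambda j}\|-\lambda\xi_i\ge0 .$$
With $p=x-\sum_i\xi_ie_i$, this is (3.1).

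*Case 2. The function $f$ is arbitrary.* Let $D=\overline{\mathcal D(A)}$ and $P=P_D$. Letting $c\to0$ in (C), we get $J_rP=J_r$. Given $x$, put $y=Px$ and $\nu=x-y$. For every $k\ge0$ we have $J_r(y+k\nu)=J_ry$, that is,
$$A_ry+k\nu/r\in AJ_ry .$$
By monotonicity, $\nu$ is normal to $D$ at $J_ry$. By induction it is normal to $D$ at every $J_qy$. Hence $J_qy-y\perp\nu$, and $\nu$ is normal to $D$ along the segment $[y,J_ry]$.

Put $\bar J_r=J_r+I-P$. We have just seen that $P\bar J_rx=J_ry$ and $(I-P)\bar J_rx=\nu$. Therefore $\bar J_r\bar J_c=J_rJ_c+I-P$, and the maps $\bar J_r$ commute. We show that they are the resolvents of a finite convex function.

The maps $J_r$ and $P$ are nonexpansive gradients of convex functions. At almost every point their derivatives $M$ and $N$ are symmetric matrices between $0$ and $I$. Since $J_r=J_rP$, we have $M^2\le N^2$, and hence $M\le N$. (This says that $J_r$ precedes $P$ in the resolvent order of [1].) Thus $0\le M+I-N\le I$, and $\bar J_r$ is a nonexpansive gradient of a convex function. So $\bar J_r=(I+r\partial\bar f_r)^{-1}$ for a proper lower semicontinuous convex function $\bar f_r$.

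The graph of $\partial\bar f_r$ consists of the pairs $(J_ry+\nu,A_ry)$ as $x$ ranges over $H$. Let $s<r$. The point $y'=J_ry+sA_ry$ lies in $[y,J_ry]$, so $x'=y'+\nu$ produces the same pair for the parameter $s$. Hence $\partial\bar f_r\subset\partial\bar f_s$, and equality holds by maximality. We may therefore use one function $\bar f$ for all $r$. Since $\bar J_r\to I$ as $r\to0$, its domain is convex and dense in $\mathbb R^n$. So $\bar f$ is finite.

Now apply Case 1 to $\bar f$ at $y$, noting that $J_qx=J_qy=\bar J_qy$. The resulting vectors $e_i$ and $d$ lie in the span of the differences $J_qy-y$, so they are orthogonal to $\nu$. If $\nu\ne0$, add the vector $\nu/\|\nu\|$ with $\xi=\|\nu\|$, $\lambda=0$ and $\mu=\infty$. This gives (3.1). $\square$

**Corollary 3.7.** *Let $f$ be as in Theorem 3.1.*

(i) *Suppose that* (C) *holds, $\Gamma\ne\emptyset$ and $\sum r_k=\infty$. Then the iterates $x^{k+1}=J_{r_k}x^k$ converge to $P_\Gamma x^1$, and*
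$$\sum_k\|x^{k+1}-x^k\|\le\sqrt n\,\operatorname{dist}(x^1,\Gamma).$$

(ii) *If $f$ is Lipschitz on $\mathbb R^n$, then* (C) *holds if and only if $J_rJ_c=J_{r+c}$ for all $r,c>0$.*

(iii) *If $f$ is a seminorm, then* (C) *holds if and only if $A^0w\in A(A^0w)$ for every $w$.*

*Proof.* (i) Each bracket in (3.1) decreases from $\xi_i$ to $0$ along the iteration. So the limit is $p$, and the length is at most $\sum_i\xi_i\le\sqrt n\,\|x^1-p\|$.

(ii) Assume (C). The range of $A$ is bounded, so Lemma 3.5 forces $\Lambda=\{0\}$. Then (3.1) depends only on $\sum_j r_j$. The converse is clear.

(iii) Assume (C). In (3.7) we have $\zeta=0$, because the range of $A$ is bounded. Hence $g\in A(w+tg)=A(w/t+g)$, and $t\to\infty$ gives $g\in Ag$. For the converse we use [3, Theorem 4.5]. It states that if a gradient flow trajectory $u$ of an absolutely one-homogeneous convex function satisfies $A^0u(t)\in A(A^0u(t))$ for all $t>0$, then $u(t)=J_tu(0)$. So the resolvents form a semigroup. $\square$

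**Remark 3.8.** (1) Under (C), the plain proximal point method with $\sum r_k=\infty$, started at $u$, already finds the point $P_\Gamma u$ that (1.1) and (1.2) are designed to select.

(2) For seminorms on $\mathbb R^n$, part (iii) shows that the eigenvector hypothesis of [3], imposed at every point, is equivalent to commutation of the resolvents.

## 4. Illustrative examples

**Example 4.1.** The test function of [12] is $f(x)=[x_2-\frac12]_+$ on $\mathbb R^2$. Direct computation gives
$$J_rx=\big(x_1,\ x_2-\min\{r,[x_2-\tfrac12]_+\}\big),$$
which differs from the formula displayed in [12, Sec. 4]. Hence $J_rJ_c=J_{r+c}$. For this function, method (1.2) is method (1.1) with the parameters $r_k+c$. By Corollary 3.7(ii), the same is true for every Lipschitz convex function on $\mathbb R^n$ that satisfies (C).

**Example 4.2.** The vectors $e_i$ must be allowed to depend on $x$. Let $f(x)=\frac12\|x\|^2+\|x\|_\infty$ on $\mathbb R^3$. The proximal mapping $C_r$ of $r\|\cdot\|_\infty$ clips the moduli of the coordinates at the level that removes the total mass $\min\{r,\|x\|_1\}$. We have
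$$C_sC_r=C_{r+s},\qquad C_s(x/\alpha)=C_{\alpha s}(x)/\alpha\quad(\alpha>0),\qquad J_r=\frac{C_r}{1+r}.$$
Therefore $J_q=C_\rho/(1+\rho)$ with $1+\rho=\prod_j(1+r_j)$, and (C) holds. For $x=(3,2,1)$,
$$C_\rho x=\tfrac12[1-\rho]_+(1,-1,0)+\tfrac12\big[1-\tfrac\rho3\big]_+(1,1,-2)+2\big[1-\tfrac\rho6\big]_+(1,1,1).$$
This gives (3.1) with $\lambda_i=1$ and $(\mu_1,\mu_2,\mu_3)=(1/\sqrt2,1/\sqrt6,1/\sqrt3)$. The three corners of the path determine the vectors $e_i$. For $x=(1,2,3)$ one of them is parallel to $(0,-1,1)$, so the two frames differ.

**Example 4.3.** One commuting pair is not enough. Let $f(x)=|x|$ on $[-1,1]$ and $f=\infty$ elsewhere. Then
$$J_rx=\operatorname{sign}(x)\min\{1,[|x|-r]_+\},$$
so $J_rJ_c=0=J_cJ_r$ for all $r,c\ge1$. However, $J_{1/2}J_1(3)=\frac12$ and $J_1J_{1/2}(3)=0$.

**Example 4.4.** Theorem 3.1 fails for general maximal monotone operators. The rotation of the plane by a right angle is linear and maximal monotone, so its resolvents commute. Its proximal iterates wind around the origin, whereas (3.1) confines an orbit to an orthant with vertex $p$.

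## 5. Conclusion

We have characterized the proper lower semicontinuous convex functions on $\mathbb R^n$ whose resolvents all commute. They are exactly the functions that act as an elastic net on each orbit. The proof uses finite dimension in several places, in particular for the constant $\delta(w)$ and for the interior of $\Sigma$. We do not know whether the theorem holds in infinite-dimensional Hilbert spaces with an integral in place of the sum in (3.1).
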